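# A short proof for the Bahncard problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bahncard Problem, a traveler decides online when to buy a card that multiplies ticket prices by $\beta$ for a limited time. Fleischer proved that the best deterministic competitive ratio is $2-\beta$, and that both his pessimistic algorithm SUM and his optimistic algorithm OSUM achieve it. We give a short, self-contained proof for arbitrary ticket prices and travel times. One charging argument handles both algorithms, without dividing time into phases or using the structure of an optimal schedule. We also derive short proofs of the known randomized bounds against an oblivious adversary.

*Keywords:* Bahncard Problem; Competitive analysis; Dual fitting; Ski-Rental Problem

## 1. Introduction

The *Ski-Rental Problem* asks how long one should keep renting before buying, when the length of the season is unknown. Its best competitive ratio is $2$ for deterministic algorithms [7] and tends to $e/(e-1)$ for randomized ones as the purchase price grows [6]. In Fleischer's *Bahncard Problem* $\mathrm{BP}(C,\beta,T)$ [4], the purchase is a card which costs $C$, expires after time $T$, and only lowers a ticket price $p$ to $\beta p$. The main theorem of [4], stated there as Theorems 3–5, is the following.

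**Main Theorem.** *Let $C>0$, $\beta\in[0,1]$ and $0<T\le\infty$. No deterministic online algorithm for $\mathrm{BP}(C,\beta,T)$ has a competitive ratio below $2-\beta$, and both SUM and OSUM are $(2-\beta)$-competitive.*

The original proof of the upper bounds normalizes an optimal schedule and cuts time into epochs, phases and subphases along it. It then maximizes a quotient of costs. OSUM needs another kind of phase and a second quotient.

Wang, Li and Liang [9] analyze the analogue of SUM for reserving several cloud instances, with slotted time and a uniform price. They use two facts about an optimal schedule: each of its cards pays for itself, and it has at least as many cards as the algorithm. The second fact needs a separate lemma and is false for OSUM, already on a single request.

We use none of these steps. Every algorithm pays at least $\beta P$, where $P$ is the total regular price of the tickets. We give each request a weight and show that, beyond $\beta P$, every schedule pays at least the total weight, while SUM and OSUM pay at most twice the total weight. Hence both satisfy
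$$c_{\mathtt A}+\beta P\le 2c_{\mathtt{OPT}},$$
and the ratio $2-\beta$ follows from $P\ge c_{\mathtt{OPT}}$.

The weights form a dual solution in the sense of the primal-dual method [2], although no linear programming is needed. Bamas, Maggiori and Svensson [1] applied that method to the fractional Bahncard Problem with unit prices. The closest argument to ours is that of Coester and Turoczy [3, Lemma 4] for Meyerson's Parking Permit Problem [8]. With two permit types, one lasting a single day, it treats SUM for $\beta=0$ and equal ticket prices. Our weights are their dual variables adapted to arbitrary prices, and they too charge purchases to disjoint time windows. The term $\beta P$ is also split off in a calculation in [9]. What we add is that the displayed inequality disposes of $\beta$ in one step, and that the same weights pay for the early purchases of OSUM.

Section 2 fixes the notation and Section 3 proves the Main Theorem. Section 4, which is not needed for that proof, treats the randomized bounds.

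## 2. Definitions

We use the model of [4]. The input is a finite sequence of *requests* $\sigma_i=(t_i,p_i)$ with times $0\le t_1<t_2<\cdots$ and prices $p_i\ge0$. At each request an algorithm may buy a card for $C$. A card bought at time $t$ *covers* the requests in $[t,t+T)$. A covered request costs $\beta p_i$ and an uncovered one costs $p_i$. The set of purchase times is the *schedule*.

We write $c_{\mathtt A}$ for the total cost of A, and OPT for a cheapest schedule. An online algorithm is *$d$-competitive* if $c_{\mathtt A}\le d\,c_{\mathtt{OPT}}$ on every input. For a randomized algorithm, $c_{\mathtt A}$ is the expected cost on an input fixed in advance (an oblivious adversary).

Let $P=\sum_i p_i$. Never buying a card costs $P$, so $c_{\mathtt{OPT}}\le P$. Call $w_i=(1-\beta)p_i$ the *surcharge* of $\sigma_i$. Every schedule B has cost
$$c_{\mathtt B}=\beta P+x_{\mathtt B},\qquad\text{where}\qquad x_{\mathtt B}=C\,|\mathtt B|+\sum_{\sigma_i\text{ not covered by }\mathtt B}w_i .$$

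Fix an algorithm A. A request is *regular* if no card bought earlier by A covers it. A regular request is a *purchase* if A buys a card there, and *full-fare* otherwise. For a regular request $\sigma_i$, let
$$s_i=\sum\{\,w_j:\ \sigma_j\text{ is regular and }t_i-T<t_j<t_i\,\}.$$
All requests in this sum are full-fare, because a card bought at one of them would cover $\sigma_i$.

Fleischer's algorithms buy only at regular requests. With his conditions multiplied by $1-\beta$, they read as follows:

- SUM buys at $\sigma_i$ iff $s_i+w_i\ge C$.
- OSUM buys at $\sigma_i$ iff $s_i+2w_i\ge C$.

## 3. Deterministic online algorithms

For the lower bound we use the usual ski-rental adversary, as in [4].

**Theorem 1.** *No deterministic online algorithm for $\mathrm{BP}(C,\beta,T)$ has a competitive ratio below $2-\beta$.*

**Proof.** Let $0<\varepsilon<1$. Present requests of price $\varepsilon C$, all within $[0,T)$, until the algorithm A buys a card or $P\ge C/\varepsilon$. If A buys, then $c_{\mathtt A}\ge C+P-\varepsilon C$. Otherwise $c_{\mathtt A}=P$ and $C\le\varepsilon P$. In both cases $c_{\mathtt A}\ge(1-\varepsilon)(C+P)$. Since one card can cover all requests,
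$$C+P=(C+\beta P)+(1-\beta)P\ge c_{\mathtt{OPT}}+(1-\beta)c_{\mathtt{OPT}}=(2-\beta)c_{\mathtt{OPT}}.$$
Let $\varepsilon\to0$. ∎

Call an algorithm *balanced* if it buys only at regular requests and satisfies
$$s_i+w_i\le C\ \text{ at full-fare requests},\qquad s_i+2w_i\ge C\ \text{ at purchases}.$$
Both SUM and OSUM are balanced, so the next theorem completes the proof of the Main Theorem.

**Theorem 2.** *Every balanced algorithm A for $\mathrm{BP}(C,\beta,T)$ satisfies $c_{\mathtt A}+\beta P\le 2c_{\mathtt{OPT}}$. In particular, $c_{\mathtt A}\le(2-\beta)c_{\mathtt{OPT}}$.*

**Proof.** Give each regular request the weight
$$y_i=\min\{w_i,\ \max\{C-s_i,0\}\},$$
and give all other requests weight $0$. Let $Y$ be the total weight.

(a) *Every schedule B has $x_{\mathtt B}\ge Y$.* Consider a card of B and the last request $\sigma_i$ of positive weight that it covers, if there is one. The earlier requests covered by this card lie in $(t_i-T,t_i)$, so they weigh at most $s_i$ in total. Since $y_i\le C-s_i$, the card covers weight at most $C$, which is its price. For each uncovered request $\sigma_j$, B pays the surcharge $w_j\ge y_j$.

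(b) *We have $x_{\mathtt A}\le 2Y$.* A full-fare request has $y_i=w_i$, so the total surcharge $F$ paid by A is the total weight of the full-fare requests. A purchase has $y_i=w_i$ or $y_i\ge C-s_i$, and either way $C\le s_i+2y_i$. Purchases are at least $T$ apart, so their windows $(t_i-T,t_i)$ are disjoint and their values $s_i$ add up to at most $F$. Hence
$$x_{\mathtt A}\le F+\sum_{\text{purchases}}(s_i+2y_i)\le 2F+2\sum_{\text{purchases}}y_i=2Y.$$

By (a) and (b), $x_{\mathtt A}\le 2x_{\mathtt{OPT}}$. Adding $2\beta P$ to both sides gives the first claim, and $P\ge c_{\mathtt{OPT}}$ gives the second. ∎

## 4. Randomized online algorithms

The algorithms R-SUM and R-OSUM of [4] simulate SUM and OSUM, respectively, and carry out each simulated purchase with probability $q=1/(1+\beta)$. Their analysis [4, Theorem 6] is now immediate.

**Corollary 3.** *R-SUM and R-OSUM are $2/(1+\beta)$-competitive against an oblivious adversary.*

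**Proof.** The cards of the simulated algorithm A cover disjoint intervals. So the expected cost is $qc_{\mathtt A}+(1-q)P=(c_{\mathtt A}+\beta P)/(1+\beta)$, and Theorem 2 applies. ∎

For $z>0$, let $\mathtt A_z$ buy at a regular request $\sigma_i$ iff $s_i+w_i\ge z$. Fleischer's algorithm RAND2 never buys with probability $\beta/(e-1+\beta)$. With the remaining probability it runs $\mathtt A_z$, where $z\in(0,C)$ has density
$$\frac{e^{z/C}}{C(e-1+\beta)}.$$
Fleischer proved the ratio $e/(e-1+\beta)$ for $T=\infty$ and conjectured it for finite $T$. Karlin, Kenyon and Randall [5] showed that this ratio is achievable for all $T$.

The idea of integrating the number of purchases over the threshold comes from [5] and is also used in [9]. The count of cards below is a version of [9, Lemma 2]. We apply it to the optimum as a function of the card price, which makes the integrand an exact derivative.

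**Theorem 4.** *RAND2 is $e/(e-1+\beta)$-competitive for $\mathrm{BP}(C,\beta,T)$ against an oblivious adversary.*

**Proof.** Fix the input, and let $f(z)$ be the minimum of $x_{\mathtt B}$ over all schedules B when a card costs $z$. As a minimum of finitely many affine functions, $f$ is continuous and piecewise linear. Also $f(0)=0$ and $f(C)=x_{\mathtt{OPT}}$. Let $z\in(0,C)$ be a point where $f$ is differentiable. Then every schedule attaining $f(z)$ has exactly $f'(z)$ cards. Let B be one of them.

The algorithm $\mathtt A_z$ is balanced for the card price $z$. By the proof of Theorem 2, it pays surcharges $F\le Y\le f(z)$.

Next, $\mathtt A_z$ buys at most $f'(z)$ cards. To each purchase $\sigma_i$ assign the group of regular requests in $(t_i-T,t_i]$, whose total surcharge is at least $z$. The schedule B covers some member of each group. Otherwise, adding a card at the first member would give a schedule attaining $f(z)$ with $f'(z)+1$ cards. Members of later groups are regular and come after $t_i$, so they occur no earlier than $t_i+T$. Thus no card of B covers members of two groups, and there are at most $|\mathtt B|=f'(z)$ groups.

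At the true card price $C$, therefore, $\mathtt A_z$ costs at most $\beta P+f(z)+Cf'(z)$. Since $e^{z/C}(f+Cf')/C$ is the derivative of $e^{z/C}f$,
$$
\begin{aligned}
(e-1+\beta)\,c_{\mathtt{RAND2}}&\le\beta P+\int_0^C\frac{e^{z/C}}{C}\bigl(\beta P+f(z)+Cf'(z)\bigr)\,dz\\
&=e\beta P+ef(C)=e\,c_{\mathtt{OPT}}.\qquad∎
\end{aligned}
$$

The matching lower bound [4, Theorem 9] follows from Yao's principle [10] and the memoryless input distribution familiar from ski rental.

**Theorem 5.** *No randomized online algorithm for $\mathrm{BP}(C,\beta,T)$ has a competitive ratio below $e/(e-1+\beta)$ against an oblivious adversary.*

**Proof.** The claim is trivial for $\beta=1$. Otherwise let $\gamma=C/(1-\beta)$ and $n\ge2$. Present requests of price $\gamma/n$ at fixed increasing times in $[0,T)$, and stop after each request independently with probability $1/n$.

Whenever a request appears, the expected total price of this request and all later ones is $\gamma$. So the first card bought by an online algorithm A saves $(1-\beta)\gamma=C$ in expectation, exactly its price, and further cards save nothing. Hence $\mathbb E\,c_{\mathtt A}\ge\mathbb E\,P=\gamma$.

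On the other hand, $c_{\mathtt{OPT}}\le\min\{P,C+\beta P\}=\beta P+(1-\beta)\min\{P,\gamma\}$, and
$$\mathbb E\min\{P,\gamma\}=\frac\gamma n\sum_{j=0}^{n-1}(1-1/n)^j=\gamma\bigl(1-(1-1/n)^n\bigr).$$
If A is $d$-competitive, then $1\le d\bigl(1-(1-\beta)(1-1/n)^n\bigr)$. Letting $n\to\infty$ gives $d\ge e/(e-1+\beta)$. ∎

## 5. Conclusions

The upper bounds for SUM, OSUM, R-SUM and R-OSUM all follow from the inequality $c_{\mathtt A}+\beta P\le2c_{\mathtt{OPT}}$, whose proof compares two costs with one total weight. The proof also leaves the traveler some freedom. At a regular request with $s_i+w_i\le C\le s_i+2w_i$ she may decide either way, for instance by following a forecast. If she acts like SUM at all other requests, she remains $(2-\beta)$-competitive.

## References

[1] É. Bamas, A. Maggiori, O. Svensson, The primal-dual method for learning augmented algorithms, Proc. NeurIPS 2020; arXiv:2010.11632.

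[2] N. Buchbinder, J. Naor, The design of competitive online algorithms via a primal-dual approach, Found. Trends Theor. Comput. Sci. 3 (2009) 93–263.

[3] C. Coester, A. Turoczy, Primal-dual online algorithms for the parking permit problem, arXiv:2607.08262, 2026.

[4] R. Fleischer, On the Bahncard problem, Theoret. Comput. Sci. 268 (2001) 161–174.

[5] A.R. Karlin, C. Kenyon, D. Randall, Dynamic TCP acknowledgment and other stories about $e/(e-1)$, Algorithmica 36 (2003) 209–224.

[6] A.R. Karlin, M.S. Manasse, L.A. McGeoch, S. Owicki, Competitive randomized algorithms for non-uniform problems, Proc. SODA 1990, pp. 301–309.

[7] A.R. Karlin, M.S. Manasse, L. Rudolph, D.D. Sleator, Competitive snoopy caching, Algorithmica 3 (1988) 79–119.

[8] A. Meyerson, The parking permit problem, Proc. FOCS 2005, pp. 274–282.

[9] W. Wang, B. Li, B. Liang, To reserve or not to reserve: optimal online multi-instance acquisition in IaaS clouds, Proc. ICAC 2013; arXiv:1305.5608.

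[10] A.C. Yao, Probabilistic computations: toward a unified measure of complexity, Proc. FOCS 1977, pp. 222–227.
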